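\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate,algorithm,algorithmic,hyperref}

\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\title{Noisy SVGD recovers the weights of the modes\\ with polynomially many particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

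\begin{document}
\maketitle

\begin{abstract}
Noisy Stein Variational Gradient Descent (SVGD) adds a Langevin step to each iteration of SVGD. Its long-time limit with $n$ particles is known to approach the target as $n$ grows. However, the available bounds require $n$ to exceed the inverse log-Sobolev constant of the target, which is exponential in the height of the barriers between the modes. We prove that polynomially many particles are enough. We only use a defective log-Sobolev inequality, whose constants for a mixture do not depend on the separation of the components. The long-time limit then integrates every bounded function at the Monte Carlo rate $n^{-1/2}$, up to logarithms. For Gaussian mixtures with isotropic components, the constant is polynomial in the dimension, the separation, the inverse weights and the inverse noise level. We also show that, after a polynomial time, the particles follow the Langevin flow at all later times. Finally, a polynomial number of particles is necessary. For a mixture of two Gaussians in $\bR^d$ and a fixed noise level, the weights are recovered if and only if $n/d\to\infty$, and the algorithm collapses on one mode if $n/d\to0$.
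\end{abstract}

\section{Introduction}

In Bayesian inference and generative modeling, one often needs samples from a distribution
\[
\pi(x)\propto\exp(-F(x)),\qquad F:\bR^d\to\bR,
\]
that has several modes. A sampler should then reproduce both the shape of each mode and the proportion of the mass that it carries.

Stein Variational Gradient Descent (SVGD)~\cite{LW} approximates $\pi$ by the empirical measure of $n$ interacting particles. In practice these particles may concentrate on a few modes~\cite{Zhuo,Ba}. As a remedy, Priser, Bianchi and Salim~\cite{PBS} studied \emph{noisy SVGD}, where a Langevin step of strength $\lambda>0$ is added to each iteration. For finite $n$ this algorithm is biased. We study the size of the bias when the target is multimodal.

\subsection{Related works}

It is proved in~\cite{PBS} that, for fixed $n$, the empirical measure $\mu_k^n$ of noisy SVGD has a nonempty limit set $\mathscr L^n$ as the number $k$ of iterations grows, and that $\mathscr L^n$ approaches $\pi$ as $n\to\infty$. The authors deduce that the algorithm does not collapse on some of the modes. Their argument gives no rate, and they leave the quantification of this convergence open.

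Rates are known when the target has good global properties. A closely related algorithm is analyzed in~\cite{SPOS} under a contractivity condition. The closest work to ours is that of Banerjee and Kim~\cite{BK}, who extend the entropy method of~\cite{BBG} to noisy SVGD in continuous time. If $\pi$ satisfies a log-Sobolev inequality with constant $\alpha$, their entropy identity gives, for the stationary law $\Pi^n$ of the $n$ particles,
\begin{equation}\label{eq:known}
\mathrm{KL}(\Pi^n\,\|\,\pi^{\otimes n})\le \frac{C^\star}{2\alpha\lambda},
\end{equation}
where $C^\star$ does not depend on $n$. The resulting error on the mass of a mode is of order $(\alpha\lambda n)^{-1/2}$. For two unit Gaussians at a large distance $R$, one has $\alpha\le e^{-cR^2}$, so this guarantee needs exponentially many particles.

The guarantees that do not involve $\alpha$ are stated for time averages, in kernel Stein discrepancy for SVGD~\cite{BBG} or in Fisher information for the Langevin algorithm~\cite{BCESZ}. These discrepancies are almost insensitive to the weights of separated modes~\cite{WK}. Hence the following question is open precisely for the targets that motivate the noise.

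\emph{How many particles does noisy SVGD need for its long-time limit to give each mode the right weight?}

There are two reasons to fear an exponential answer.
\begin{itemize}
\item The interaction perturbs the drift of each particle by about $n^{-1/2}$, forever. The mechanism that restores the weights acts at the exponentially small rate $\alpha\lambda$.
\item The weights are decided by exponentially rare crossings. If the interaction were large during a fraction $1/n$ of the time, which the entropy identity allows, these moments could account for nearly all crossings.
\end{itemize}

\subsection{Contributions}

Below, $\Lambda$ bounds the dimension, $\lambda^{\pm1}$, the regularity constants of $F$ and of the kernel, and the constants of a \emph{defective} log-Sobolev inequality. For a mixture of isotropic Gaussians, $\Lambda$ is polynomial in all the parameters (Prop.~\ref{prop:mix}).
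\begin{itemize}
\item We prove that the long-time limit of noisy SVGD integrates every function bounded by one with error at most $(\Lambda\log n)^C/\sqrt n$, where $C$ is universal (Th.~\ref{th:main}). For separated mixtures, this reduces the number of particles given by~\eqref{eq:known} from exponential to polynomial. The interaction is not assumed to be small relative to the noise.
\item In continuous time, we show that the kernel Stein discrepancy is small at every time $t\ge n$, with overwhelming probability (Th.~\ref{th:ksd}). From that time on, the empirical measure follows the Langevin flow, uniformly over an infinite horizon (Th.~\ref{th:shadow}).
\item We show that the polynomial dependence cannot be removed. For a mixture of two Gaussians we compute the limiting weights as a function of $d/(n\lambda)$, and find a transition from correct weights to complete mode collapse (Th.~\ref{th:collapse}).
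\end{itemize}

\subsection{Paper structure}

Sections~\ref{sec:background} and~\ref{sec:svgd} fix the notations, the algorithm and the assumptions. Section~\ref{sec:results} contains the convergence results, and Section~\ref{sec:overview} presents the three estimates behind them. Section~\ref{sec:collapse} is about mode collapse, and Section~\ref{sec:ccl} concludes. All proofs are in the Appendix.

\section{Background}\label{sec:background}

\subsection{Notations}

The Euclidean norm is $|\cdot|$, the norm of $L^p(\pi)$ is $\|\cdot\|_p$, and $\mu(\varphi)=\int\varphi\,d\mu$. A configuration $x=(x_1,\dots,x_n)\in(\bR^d)^n$ has empirical measure $\mu_x=\frac1n\sum_i\delta_{x_i}$. We denote by $P_t$ the Langevin semigroup, with generator $L=\Delta-\nabla F\cdot\nabla$, and by $p_t(y,\cdot)$ its transition density with respect to $\pi$.

\subsection{The Stein field}

Let $K$ be a positive definite kernel with reproducing kernel Hilbert space $\cH_0$. Let $\cH=\cH_0^d$, with norm $\|\cdot\|$. Define
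\[
\Xi(y)=-K(\cdot,y)\nabla F(y)+\nabla_2K(\cdot,y)\in\cH,\qquad v_x=\frac1n\sum_{j=1}^n\Xi(x_j).
\]
We call $v_x$ the Stein field. Its norm $\|v_x\|$ is the kernel Stein discrepancy between $\mu_x$ and $\pi$.

\subsection{Functional inequalities}

We write $\Ent_\pi(g)=\pi(g\log g)-\pi(g)\log\pi(g)$.
\begin{definition}[Defective log-Sobolev inequality]
The distribution $\pi$ satisfies $\mathrm{LSI}(a,m)$ if, for every bounded locally Lipschitz $f$,
\[
\Ent_\pi(f^2)\le a\,\pi(|\nabla f|^2)+(\log m)\,\pi(f^2).
\]
\end{definition}
The usual inequality with constant $\alpha$ is $\mathrm{LSI}(2/\alpha,1)$. Suppose that $\pi=\sum_lw_l\pi_l$, where each $\pi_l$ satisfies $\mathrm{LSI}(a,1)$ and $w_l\ge1/m$. Then $\pi$ satisfies $\mathrm{LSI}(a,m)$, wherever the components are located. Indeed,
\[
\Ent_\pi(f^2)=\sum_lw_l\Ent_{\pi_l}(f^2)+\sum_lw_l\pi_l(f^2)\log\frac{\pi_l(f^2)}{\pi(f^2)},
\]
and $\pi_l(f^2)\le m\,\pi(f^2)$. Such mixtures are a standard model of multimodal targets~\cite{GLR,KLV}.

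\section{Noisy Stein Variational Gradient Descent}\label{sec:svgd}

Algorithm~\ref{alg} is the algorithm of~\cite{PBS}. The steps satisfy $\gamma_k>0$, $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. The $\xi_k^i$ are independent standard Gaussian vectors, independent of the initial particles. We denote by $\mu_k^n$ the empirical measure of the configuration $x_k=(x_k^1,\dots,x_k^n)$.

\begin{algorithm}[H]
\caption{Noisy SVGD}\label{alg}
\begin{algorithmic}
\STATE {\bf Input}: a noise level $\lambda>0$ and particles $x_0^1,\dots,x_0^n$ with finite second moments
\FOR{$k=0,1,2,\dots$ and $i=1,\dots,n$}
\STATE $x_{k+1}^i=x_k^i+\gamma_{k+1}\big(v_{x_k}(x_k^i)-\lambda\nabla F(x_k^i)\big)+\sqrt{2\lambda\gamma_{k+1}}\,\xi^i_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

This is an Euler scheme for the diffusion
\begin{equation}\label{eq:sde}
dX_t^i=\big(v_{X_t}(X_t^i)-\lambda\nabla F(X_t^i)\big)dt+\sqrt{2\lambda}\,dB_t^i,\qquad i=1,\dots,n,
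\end{equation}
for which we abbreviate $\mu_t=\mu_{X_t}$ and $v_t=v_{X_t}$. We measure the size of the problem by one number $\Lambda\ge\max(2,d,\lambda,1/\lambda)$.

\begin{assumption}\label{hyp:F}
The function $F$ is smooth, normalized by $\inf F=0$, and satisfies:
\begin{enumerate}[i)]
\item $\|\nabla^2F(y)\|_{op}\le\Lambda$ for all $y$;
\item $|\nabla F(y)|^2\ge F(y)/\Lambda-\Lambda$ and $F(y)\ge|y|^2/\Lambda-\Lambda$ for all $y$;
\item $\pi$ satisfies $\mathrm{LSI}(\Lambda,\Lambda)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{hyp:K}
$K(y,z)=K_0(y-z)$, where $K_0$ is smooth and its partial derivatives of order $0$ to $4$ are bounded by $\Lambda$.
\end{assumption}

Items i) and ii) are the conditions on $F$ used in~\cite{PBS}, with the constants made explicit. Assumption~\ref{hyp:K} covers the Gaussian and inverse multiquadric kernels.

\begin{prop}\label{prop:mix}
Let $\pi=\sum_lw_l\,\cN(z_l,\sigma_l^2I)$, and let $R\ge2$ bound $d$, $|z_l|$, $\sigma_l$, $1/\sigma_l$ and $1/w_l$ for all $l$. Then Assumption~\ref{hyp:F} holds with $\Lambda=R^C$, for a universal constant $C$.
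\end{prop}

\section{Convergence results for multimodal targets}\label{sec:results}

Assumptions~\ref{hyp:F} and~\ref{hyp:K} are in force in this section.

\subsection{The limit set consists of a single law}

\begin{prop}\label{prop:limit}
For every $n$, the diffusion~\eqref{eq:sde} has a unique invariant law $\Pi^n$. Both $X_t$ and the iterates $x_k$ of Algorithm~\ref{alg} converge in distribution to $\Pi^n$.
\end{prop}

We write $\mu^n_\infty=\mu_X$, where $X\sim\Pi^n$. Every element of the limit set $\mathscr L^n$ of~\cite{PBS} has the law of $\mu_\infty^n$.

\subsection{Accuracy of the limit set}

The following theorem is our main result.

\begin{theorem}\label{th:main}
There is a universal constant $C$ such that, for every $n\ge3$ and every measurable $\varphi:\bR^d\to[-1,1]$,
\[
\bE\,\big|\mu_\infty^n(\varphi)-\pi(\varphi)\big|\le\frac{(\Lambda\log n)^C}{\sqrt n}.
\]
\end{theorem}

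Taking for $\varphi$ the indicator of the basin of a mode, we see that this basin holds the right fraction of the particles. Since $\Pi^n$ is exchangeable, the same bound holds for the total variation distance between $\pi$ and the stationary law of one particle. With Prop.~\ref{prop:limit}, we obtain a statement about the algorithm.

\begin{coro}
There is a universal constant $C$ such that, if $\varepsilon\in(0,1/3)$ and $n\ge(\Lambda\log(1/\varepsilon))^C\varepsilon^{-2}$, then for every continuous $\varphi:\bR^d\to[-1,1]$,
\[
\lim_{k\to\infty}\bE\,|\mu_k^n(\varphi)-\pi(\varphi)|\le\varepsilon .
\]
\end{coro}

\subsection{Behavior before the limit is reached}

Convergence to $\Pi^n$ may take exponentially long. The next two results describe the diffusion in the meantime. In both, $C$ is a universal constant, and we assume that $F(X_0^i)\le\Lambda$ almost surely for all $i$.

\begin{theorem}\label{th:ksd}
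If $n\ge\Lambda^C$, then for every $t\ge n$,
\[
\bP\big(\|v_t\|>n^{-1/21}\big)\le\exp(-n^{1/3}).
\]
\end{theorem}

\begin{theorem}\label{th:shadow}
If $n\ge\Lambda^C$, then for all $t\ge s\ge n$ and every measurable $\varphi:\bR^d\to[-1,1]$,
\[
\bE\,\big|\mu_t(\varphi)-\mu_s(P_{\lambda(t-s)}\varphi)\big|\le n^{-1/21}.
\]
\end{theorem}

Th.~\ref{th:ksd} is a last-iterate guarantee in polynomial time. Th.~\ref{th:shadow} says that, after time $n$ and up to a small error, the interaction neither distorts nor accelerates the exchange of mass between the modes. We have not optimized the exponents.

\section{Overview of the proof}\label{sec:overview}

A change of time reduces the problem to $\lambda=1$. In this section $\lambda=1$, Assumptions~\ref{hyp:F} and~\ref{hyp:K} hold, and $n\ge\Lambda^{C_1}$ for a large universal constant $C_1$. The process starts either from $\Pi^n$ or with $\max_iF(X_0^i)\le\Lambda$. The letter $C$ denotes universal constants, and $a\lesssim b$ means $a\le(\Lambda\log n)^Cb$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $n^Ce^{-\sqrt n/4}$. We set $\tau=1+\Lambda\log n$.

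The starting point is It\^o's formula:
\begin{equation}\label{eq:duhamel}
\mu_t(\varphi)-\mu_s(P_{t-s}\varphi)=\int_s^t\mu_r\big(v_r\cdot\nabla P_{t-r}\varphi\big)\,dr+\text{martingale}.
\end{equation}
We must bound the integral when $t-s$ is exponentially large.

\subsection{The Langevin flux decays like $1/t$}

Without a spectral gap, the $L^2(\pi)$ norm of $\nabla P_t\varphi$ only decays like $t^{-1/2}$. Its $L^1(\pi)$ norm decays faster, because the gradient concentrates on bottlenecks of small mass.

\begin{prop}\label{prop:flux}
If $|\varphi|\le1$ and $t\ge1$, then $\displaystyle\pi(|\nabla P_t\varphi|)\le C\Lambda^{3/2}\,\frac{1+\log t}{t}$.
\end{prop}

The integral of this bound up to the mixing time is polylogarithmic in the mixing time. The proof is a truncation argument in the style of~\cite{BG}. It plays the role of the entrywise perturbation bounds for finite Markov chains~\cite{OC}, which do not involve the spectral gap either.

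\subsection{The Stein field has no late bursts}

Define the dissipation $\cE(a,b)=\int_a^b\|v_r\|^2dr$.

\begin{prop}\label{prop:burst}
\begin{enumerate}[i)]
\item For every $a\ge0$, w.o.p., $\cE(a,a+n)\lesssim1$.
\item For every $t\ge n^{4/5}$, w.o.p., $\cE(t-\tau,t)\lesssim n^{-1/5}$ and $\|v_t\|\lesssim n^{-1/20}$.
\end{enumerate}
\end{prop}

Item i) is a pathwise form of the entropy identity of~\cite{BBG,BK}. It provides a long window on which the field is small, but it does not prevent a burst afterwards. To prove item ii), we replace the reference measure $\pi^{\otimes n}$ by independent Langevin flows, started from the particles at the beginning of that window. The entropy available for a burst is then small. The price is the square of the flux of the reference flows, which is integrable in time by Prop.~\ref{prop:flux}.

\subsection{A particle in a rare location sees a typical field}

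Let $\epsilon_r=(\bE\|v_r\|^2)^{1/2}$.

\begin{prop}\label{prop:dec}
For every $r\ge n^{4/5}$, every $i$ and every measurable $f:\bR^d\to[0,1]$,
\[
\bE\big[\|v_r\|\,f(X_r^i)\big]\lesssim(\epsilon_r+n^{-1/2})\,\pi(f)+\exp(-n^{1/6}).
\]
\end{prop}

This bound remains informative when $\pi(f)$ is exponentially small in $\Lambda$. We apply it in~\eqref{eq:duhamel} with $f$ proportional to $|\nabla P_{t-r}\varphi|$. At stationarity $\epsilon_r\lesssim n^{-1/2}$, and Th.~\ref{th:main} follows.

\section{With too few particles, noisy SVGD collapses on one mode}\label{sec:collapse}

We now take the kernel $K_0(y)=e^{-|y|^2/2}$, which is used in the experiments of~\cite{PBS}. For $w\in(0,1)$ and $\kappa\ge0$, consider
\[
\pi=w\,\cN(0,I)+(1-w)\,\cN(z,\sigma^2I),\qquad |z|^2=\kappa d,\qquad\sigma=e^{\kappa/4}.
\]
When $\kappa>0$, the half-space $A=\{y:y\cdot z>|z|^2/2\}$ isolates the second component, and $\pi(A)\to1-w$ as $d\to\infty$. Define the tempered target
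\[
\pi_\beta\propto\pi^\beta,\qquad\beta=1+\frac1{n\lambda}.
\]

\begin{theorem}\label{th:collapse}
For every $\lambda>0$, there are $\kappa_0,c,C>0$ depending only on $\lambda$ such that the following holds for $\kappa\in[0,\kappa_0]$ and $w\in(0,1)$.
\begin{enumerate}[i)]
\item For all $n$ and $d$, $\ \TV(\Pi^n,\pi_\beta^{\otimes n})\le Cne^{-cd}$.
\item Fix $\lambda$, $w$ and $\kappa>0$. If $d\to\infty$ and $d/(n\lambda)\to\theta\in[0,\infty]$, then
\[
\mu_\infty^n(A)\xrightarrow{\ \bP\ }\frac{1-w}{1-w+w\,\sigma^\theta}.
\]
\end{enumerate}
\end{theorem}

We make two observations.
\begin{itemize}
\item The weights are correct if and only if $\theta=0$. If $\theta=\infty$, for instance if $n$ is fixed, the second mode is emptied, however large its weight $1-w$. Hence the constant of Th.~\ref{th:main} must grow polynomially with $\Lambda$. This is consistent with~\cite{PBS}, where the target is fixed as $n\to\infty$.
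\item For $\kappa=0$, the target is the standard Gaussian, and $\pi_\beta$ has variance $n\lambda/(1+n\lambda)$ per coordinate in every dimension. Thus $n\lambda\gg1$ prevents variance collapse, in agreement with the experiments of~\cite{PBS}. Correct weights require the much stronger condition $n\lambda\gg d$.
\end{itemize}

\section{Conclusion}\label{sec:ccl}

High barriers make noisy SVGD slow, as they make the Langevin diffusion slow. We showed that they do not make it exponentially biased. Polynomially many particles are sufficient for its limit to weight the modes correctly, and in the worst case they are necessary.

Several questions remain. What is the best exponent of $\Lambda$ in Th.~\ref{th:main}, and is $n\lambda\gg d$ sufficient for Gaussian mixtures with bounded parameters? Can the dependence on the smallest weight be made logarithmic? This would cover low-temperature potentials with wells of unequal depths, for which our bound is still exponential. Finally, which step sizes allow Algorithm~\ref{alg} to inherit Th.~\ref{th:ksd} and~\ref{th:shadow}?

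\newpage
\appendix
\part*{Appendix}

\section{Notations and stability}\label{app:stab}

The process $X_{t/\lambda}$ solves~\eqref{eq:sde} with noise level $1$ and kernel $K/\lambda$. This change divides the kernel Stein discrepancy by $\sqrt\lambda$, and preserves the assumptions with $\Lambda^2$ in place of $\Lambda$. If $n\ge\Lambda^5$, times $t\ge n$ become times at least $\lambda n\ge n^{4/5}$. We therefore take $\lambda=1$ in Appendices~\ref{app:stab} to~\ref{app:conv}.

Except in the proofs of Prop.~\ref{prop:mix} and~\ref{prop:limit}, these appendices use the conventions of Section~\ref{sec:overview}. The constants $C$ do not depend on $C_1$, which is chosen last. Hence each factor hidden by $\lesssim$ may be assumed to be at most $n^{1/1000}$. An intersection of $n^C$ events that hold w.o.p., uniformly, also holds w.o.p.

For a configuration $x$, set $V(x)=\sum_iF(x_i)$ and $u(x)=(v_x(x_i))_{i\le n}$. The generator of~\eqref{eq:sde} is $\cG=\Delta+(u-\nabla V)\cdot\nabla$. We denote by $(\cF_t)$ the filtration of the process.

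Assumption~\ref{hyp:F}-i) gives $|\nabla F|^2\le2\Lambda F$. The reproducing property and Assumption~\ref{hyp:K} give, for $g\in\cH$,
\begin{gather}
|g(y)|^2\le\Lambda\|g\|^2,\qquad\langle\Xi(y),g\rangle=\dv g(y)-\nabla F(y)\cdot g(y),\label{eq:rep}\\
\|\Xi(y)\|\le\Lambda^C(1+|\nabla F(y)|),\qquad\|\Xi(y)-\Xi(y')\|\le\Lambda^C(1+|\nabla F(y)|)\,|y-y'|.\label{eq:lip}
\end{gather}
In particular $|u(x)|^2\le\Lambda n\|v_x\|^2$ and $\|v_x\|^2\le\Lambda^C(1+\mu_x(F))$. The drift is smooth with linear growth, so~\eqref{eq:sde} is well posed.

Write $v_x=a'-a$, where $a=\frac1n\sum_jK(\cdot,x_j)\nabla F(x_j)$. Then
\begin{equation}\label{eq:uV}
u\cdot\nabla V=n\langle a'-a,a\rangle\le n\|a'\|^2/4\le n|\Delta K_0(0)|/4 .
\end{equation}
We will use the elementary bound $e^{y/2}(b-y/b')\le-e^{y/2}+(b+1)e^{(b+1)b'/2}$, for $y\ge0$ and $b,b'>0$. For every $n\ge1$, it yields
\begin{equation}\label{eq:lyap}
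\cG e^{V/2}\le e^{V/2}\Big(n\Lambda^C-\frac{V}{4\Lambda}\Big)\le-e^{V/2}+e^{n\Lambda^C}.
\end{equation}

\paragraph{Proof of Prop.~\ref{prop:limit}.}
The diffusion is elliptic with smooth coefficients, so it has positive continuous transition densities. By~\eqref{eq:lyap} and~\cite[Th.~6.1]{MT}, it has a unique invariant law $\Pi^n$, to which it converges in total variation, uniformly over initial points in a compact set.

For the algorithm, Taylor's formula and~\eqref{eq:uV} give, for large $k$,
\[
\bE V(x_{k+1})\le(1-c\gamma_{k+1})\,\bE V(x_k)+c'\gamma_{k+1},
\]
with $c,c'>0$ independent of $k$. Hence $\sup_k\bE V(x_k)<\infty$, and the set $\mathcal K$ of limit points of the laws of $x_k$ is nonempty and tight. Let $\nu\in\mathcal K$ be the limit along a subsequence $(k_j)$, and let $T>0$. Choose $l_j$ with $\sum_{l_j<k\le k_j}\gamma_k\to T$. Along a further subsequence, the law of $x_{l_j}$ converges to some $\nu_T\in\mathcal K$. Euler schemes with vanishing steps converge on bounded time intervals, after localization to a ball. Therefore $\nu$ is the law of $X_T$ when $X_0\sim\nu_T$. Letting $T\to\infty$ and using the tightness of $\mathcal K$, we get $\nu=\Pi^n$.\qed

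\paragraph{Proof of Prop.~\ref{prop:mix}.}
Item iii) was checked in Section~\ref{sec:background}, since $\cN(z_l,\sigma_l^2I)$ satisfies $\mathrm{LSI}(2\sigma_l^2,1)$. There are at most $R$ components. Write $\pi\propto\sum_le^{-F_l}$, with $F_l(y)=|y-z_l|^2/(2\sigma_l^2)+\log(\sigma_l^d/w_l)$, and let $q_l=e^{-F_l}/\sum_je^{-F_j}$. Then
\begin{equation}\label{eq:mix}
\nabla F(y)=\sum_lq_l\frac{y-z_l}{\sigma_l^2},\qquad
\nabla^2F=\sum_l\frac{q_l}{\sigma_l^2}I-\frac12\sum_{l,j}q_lq_j\big(\nabla(F_l-F_j)\big)^{\otimes2}.
\end{equation}
The function $D=F_l-F_j$ has the form $a|y|^2/2+b\cdot y+c$, with coefficients bounded by $R^C$. Thus $|\nabla D|^2=2a(D-c)+|b|^2$, while $q_lq_j\le e^{-|D|}$. This proves i). Next, $y\cdot\nabla F(y)\ge|y|^2/R^2-R^3|y|$. Hence $|\nabla F(y)|\ge|y|/R^2-R^3$ and $F(y)\ge|y|^2/(2R^2)-R^3|y|$. A minimizer of $F$ has norm at most $R^4$, so $F(y)\le R^C(1+|y|^2)$ by i). This proves ii).\qed

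\medskip
We call a configuration $x$ \emph{tame} if $\mu_x(F)\le\Lambda^{C_0}$ and $\max_iF(x_i)\le\sqrt n$, where $C_0$ is the universal constant provided by the next lemma. A tame configuration satisfies
\[
\|v_x\|\lesssim1,\qquad |x_i|\le n,\qquad\|\Xi(x_i)\|\lesssim n^{1/4}.
\]

\begin{lemma}\label{lem:tame}
For every $t\ge0$, w.o.p., $X_r$ is tame for all $r\in[t,t+n]$. Moreover, $\bE\|v_t\|^4\lesssim1$.
\end{lemma}
\begin{proof}
Suppose first that $\max_iF(X_0^i)\le\Lambda$. By~\eqref{eq:lyap}, $\bE e^{V(X_t)/2}\le e^{n\Lambda^C}$. By Jensen's inequality,
\begin{equation}\label{eq:expmom}
\bE e^{b\mu_t(F)}\le e^{b\Lambda^C},\qquad 0\le b\le n/2 .
\end{equation}
This gives the moment bound. For a single particle, $v\cdot\nabla F/2\le|v|^2/2+|\nabla F|^2/8$ gives
\begin{equation}\label{eq:lyap1}
\cG e^{F(x_i)/2}\le e^{F(x_i)/2}\Big(\Lambda^C(1+\mu_x(F))-\frac{F(x_i)}{8\Lambda}\Big)\le-e^{F(x_i)/2}+e^{\Lambda^C(1+\mu_x(F))}.
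\end{equation}
With~\eqref{eq:expmom}, we get $\bE e^{F(X_t^i)/2}\le e^{\Lambda^C}$. By Prop.~\ref{prop:limit} and Fatou's lemma, all these moment bounds also hold under $\Pi^n$.

If $f,g\ge0$ and $\cG f\le g$, optional stopping gives
\[
\bP\Big(\sup_{[t,t+1]}f(X_r)\ge b\Big)\le\frac1b\Big(\bE f(X_t)+\int_t^{t+1}\bE g(X_r)\,dr\Big).
\]
Apply this to~\eqref{eq:lyap} and~\eqref{eq:lyap1}, and take a union bound over the particles and over $n$ unit intervals.
\end{proof}

\section{The Langevin semigroup}

\subsection{Regularization and mixing}

We use the following results from~\cite[Sections~4.7, 5.2, 5.5 and~5.6]{BGL}. Let $c_t=(1-e^{-2\Lambda t})/\Lambda$. Since $\nabla^2F\ge-\Lambda I$, we have for bounded $f$ (positive in the last two inequalities) and $q>1$:
\begin{gather}
c_t|\nabla P_tf|^2\le P_t(f^2),\qquad
\frac{c_t}2\,\frac{|\nabla P_tf|^2}{P_tf}\le P_t(f\log f)-P_tf\log P_tf,\label{eq:rev}\\
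(P_tf(y))^q\le P_t(f^q)(y')\,\exp\Big(\frac{q\,|y-y'|^2}{2(q-1)c_t}\Big).\label{eq:harnack}
\end{gather}
The last one is Wang's Harnack inequality. By Gross's theorem, $\mathrm{LSI}(\Lambda,\Lambda)$ implies
\begin{equation}\label{eq:gross}
\|P_tf\|_q\le\Lambda\|f\|_p\qquad\text{if }p>1\text{ and }q-1\le(p-1)e^{4t/\Lambda}.
\end{equation}

\begin{lemma}\label{lem:lang}
Let $|y|\le n$ and $p=p_\tau(y,\cdot)$.
\begin{enumerate}[i)]
\item $\|p\|_2\le2\Lambda$ and $\int_{p>4\Lambda}p^2d\pi\le e^{-n/2}$. Hence $P_\tau f(y)\le4\Lambda\pi(f)+e^{-n/2}\sup f$ for $f\ge0$.
\item There is $T_0\in[1,e^{\Lambda^C}\log n]$, independent of $y$, such that $|P_t\varphi(y)-\pi(\varphi)|\le1/n$ for all $t\ge T_0$ and $|\varphi|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) We have $\pi(|\nabla F|^2)=\pi(\Delta F)\le\Lambda^2$. By Assumption~\ref{hyp:F}-ii), the ball of radius $n$ has $\pi$-mass at least $1/2$. Integrate~\eqref{eq:harnack} over $y'$ in this ball, with $t=1$ and $q=n^3$:
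\[
P_1f(y)\le(2e^{8\Lambda n^2})^{1/q}\|f\|_q\le2\|f\|_q .
\]
By~\eqref{eq:gross} with $t=\Lambda\log n$, we get $P_\tau f(y)\le2\Lambda\|f\|_{1+1/n}$. By duality, $\|p\|_{n+1}\le2\Lambda$. Therefore $\int_{p>4\Lambda}p^2d\pi\le(4\Lambda)^{1-n}(2\Lambda)^{n+1}\le e^{-n/2}$.

ii) By~\cite[Th.~1.4]{BBCG}, if $W\ge1$ and $LW\le-W+b\mathbf 1_{B}$ for a ball $B$, then the Poincar\'e constant of $\pi$ satisfies $C_P\le1+bC_B$, where $C_B$ is that of $\pi$ restricted to $B$. The function $W=e^{F/2}$ satisfies this condition with $b\le e^{\Lambda^C}$ and a ball of radius $\Lambda^C$. The oscillation of $F$ on this ball is at most $\Lambda^C$, so $C_B\le e^{\Lambda^C}$ by comparison with the uniform measure. Thus $C_P\le e^{\Lambda^C}$. Finally, $|P_t\varphi(y)-\pi(\varphi)|\le\|p\|_2\,e^{-(t-\tau)/C_P}$, and we take $T_0=\tau+2C_P\log n$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:flux}}

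By Jensen's inequality, $\Ent_\pi(f^2)\ge\pi(f^2)\log(1/\pi(f\ne0))$. So $\mathrm{LSI}(\Lambda,\Lambda)$ implies
\begin{equation}\label{eq:small}
\pi(f^2)\le\Lambda\,\pi(|\nabla f|^2)\qquad\text{whenever }\pi(f\neq0)\le\frac1{e\Lambda}.
\end{equation}
Let $h=P_t\varphi$. The spectral theorem gives $\|Lh\|_2\le1/t$. For a finite union $J$ of intervals, of total length $|J|$, put $\chi(a)=|J\cap(-\infty,a]|$. Then
\begin{equation}\label{eq:level}
\int_{h\in J}|\nabla h|^2d\pi=-\int\chi(h)\,Lh\,d\pi\le\frac{|J|}t .
\end{equation}
Let $m=\lceil e\Lambda\rceil$. Using the quantiles of $h$, choose $-1=a_0\le\dots\le a_m=1$ such that $\pi(a_{l-1}<h<a_l)\le1/m$ for all $l$. Let $\rho(y)\in[0,1]$ be the distance from $h(y)$ to $\{a_0,\dots,a_m\}$. For $s>0$, \eqref{eq:level} gives
\[
\int_{\rho<s}|\nabla h|^2d\pi\le\frac{2ms}t .
\]
Each function $\min(\rho,s)\mathbf 1_{a_{l-1}<h<a_l}$ is a $1$-Lipschitz function of $h$, to which~\eqref{eq:small} applies. Summing over $l$, we get $s^2\pi(\rho\ge s)\le2\Lambda ms/t$. By the Cauchy--Schwarz inequality,
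\[
\int_{s\le\rho<2s}|\nabla h|\,d\pi\le\Big(\frac{2\Lambda m}{st}\cdot\frac{4ms}t\Big)^{1/2}=\frac{m\sqrt{8\Lambda}}t,
\qquad
\int_{\rho<1/t}|\nabla h|\,d\pi\le\frac{\sqrt{2m}}t .
\]
It remains to sum the first bound over the values $s=2^j/t\le1$, $j\ge0$. There are at most $1+\log_2t$ of them.\qed

\section{Proof of Prop.~\ref{prop:burst}}

\subsection{Change of measure}

Let $\bQ$ be the law of the process obtained by subtracting a vector field $w$ from the drift of $X$ during an interval $[s,s']$. The field $w$ will be smooth with linear growth. Let $J=\int_s^{s'}|w(X_r)|^2dr$. By Girsanov's theorem, $\bP$ and $\bQ$ are equivalent, and
\begin{equation}\label{eq:girs}
\frac{d\bP}{d\bQ}=e^{N+J/4},\qquad N=\frac1{\sqrt2}\int_s^{s'}w(X_r)\cdot dB_r,\qquad\langle N\rangle=\frac J2 .
\end{equation}

\begin{lemma}\label{lem:girs}
Take $w=u$, so that under $\bQ$ the particles are independent Langevin diffusions on $[s,s']$, given $\cF_s$. Let $Y$ be a functional of the path, with values in $[-\infty,\infty)$, such that $\bE_\bQ e^Y\le1$. Then, w.o.p. under $\bP$,
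\[
Y\le\tfrac12\Lambda n\,\cE(s,s')+2\sqrt n .
\]
\end{lemma}
\begin{proof}
Both $e^{Y-N-J/4}$ and $e^{N-J/4}$ have $\bP$-expectation at most one. By Markov's inequality, both exponents are at most $\sqrt n$ w.o.p. Add the two bounds, and use $J\le\Lambda n\,\cE(s,s')$.
\end{proof}

\subsection{Dissipation relative to a moving reference}

\begin{lemma}\label{lem:budget}
Let $s<s'\le s''$. Let $g^1,\dots,g^n$ be $\cF_s$-measurable probability densities with respect to $\pi$, each of the form $P_1h$ with $h$ bounded above and below by positive constants. For $r\ge s'$, define
\[
g_r^i=P_{r-s'}g^i,\qquad\Phi_r=\frac1n\sum_i|\nabla\log g_r^i(X_r^i)|,\qquad
b=\sum_i\log\int\frac{p_{s'-s}(X_s^i,\cdot)^2}{g^i}\,d\pi .
\]
Then, w.o.p.,
\[
\cE(s',s'')\lesssim\cE(s,s')+\frac{b+\sqrt n+s''-s'}n+\int_{s'}^{s''}\Phi_r^2\,dr .
\]
\end{lemma}
\begin{proof}
We begin with the divergence computation of~\cite{BBG}. The $i$-th component $v_x(x_i)$ of $u$ depends on $x_i$ through the evaluation point and through the term $\Xi(x_i)/n$ of $v_x$. By~\eqref{eq:rep} and $\nabla K_0(0)=0$,
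\begin{equation}\label{eq:div}
\dv u-u\cdot\nabla V=\sum_i\langle\Xi(x_i),v_x\rangle+\Delta K_0(0)-K_0(0)\mu_x(\Delta F)\ge n\|v_x\|^2-\Lambda^C .
\end{equation}

We now condition on $\cF_s$. Let $G_r(x)=\prod_ig_r^i(x_i)$, and let $m_r$ be the Lebesgue density of $G_r\pi^{\otimes n}$. It is smooth and solves the Fokker--Planck equation of $n$ independent Langevin diffusions. Hence
\[
\partial_rm_r=\cG^*m_r+\dv(um_r)=\cG^*m_r+U_rm_r,\qquad U_r=\dv u-u\cdot\nabla V+u\cdot\nabla\log G_r .
\]
Let $W=\int_{s'}^{s''}U_r(X_r)\,dr$. We claim the following inequality of Jarzynski type~\cite{Jar}:
\begin{equation}\label{eq:jar}
\int\bE[e^W\mid X_{s'}=x]\,m_{s'}(x)\,dx\le1 .
\end{equation}
Take an open ball $O\subset\bR^{nd}$ and $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$. Let $\psi_r\ge0$ be the classical solution of $\partial_r\psi+\cG\psi+U\psi=0$ in $O$, with $\psi=0$ on $\partial O$ and $\psi_{s''}=\chi$. By Green's formula,
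\[
\frac d{dr}\int_O\psi_rm_r=-\int_{\partial O}m_r\,\partial_\nu\psi_r\ge0,
\]
where $\nu$ is the outer normal. So $\int_O\psi_{s'}m_{s'}\le1$. By the Feynman--Kac formula, $\psi_{s'}(x)$ is the expectation of $e^W\chi(X_{s''})$ over the paths from $x$ that stay in $O$. Letting $\chi\uparrow1$ and $O\uparrow\bR^{nd}$ proves~\eqref{eq:jar}.

Under the law $\bQ$ of Lem.~\ref{lem:girs}, given $\cF_s$, the configuration $X_{s'}$ has density $\prod_ip_{s'-s}(X_s^i,x_i)$ with respect to $\pi^{\otimes n}$. After $s'$ it follows~\eqref{eq:sde}. By~\eqref{eq:jar} and the Cauchy--Schwarz inequality, $\bE_\bQ[e^{W/2}\mid\cF_s]\le e^{b/2}$. Lem.~\ref{lem:girs}, with $Y=(W-b)/2$, shows that w.o.p.
\[
W\le b+\Lambda n\,\cE(s,s')+4\sqrt n .
\]
On the other hand, $|u\cdot\nabla\log G_r|(X_r)\le n\sqrt\Lambda\,\|v_r\|\Phi_r$. With~\eqref{eq:div}, this gives
\[
U_r(X_r)\ge\tfrac n2\|v_r\|^2-\tfrac n2\Lambda\Phi_r^2-\Lambda^C .
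\]
Integrating over $[s',s'']$ concludes the proof.
\end{proof}

\subsection{Proof of item i)}

Apply Lem.~\ref{lem:budget} with $s=a$, $s'=a+\tau$, $s''=a+n$ and $g^i=1$, so that $\Phi=0$. W.o.p. the process is tame on $[a,a+n]$. In that case $\cE(s,s')\lesssim1$, and $b\le2n\log(2\Lambda)$ by Lem.~\ref{lem:lang}. Hence $\cE(a,a+n)\lesssim1$.\qed

\subsection{Proof of item ii)}

Set $\eta=n^{-1/5}$, $T=n^{3/5}$ and $t_0=t-n^{4/5}$. Consider the starting times
\[
\mathcal S=\{t_0+lT:\ l\text{ an integer},\ 0\le l<n^{1/5}/2\}.
\]
The windows $[s,s+T)$, $s\in\mathcal S$, are disjoint and end before $t-\tau$. In the first two steps we fix a deterministic $s\in\mathcal S$ and write $s'=s+T$.

\paragraph{Step 1: the reference flows.}
Let $p^i=p_\tau(X_s^i,\cdot)$, and define the probability densities
\[
\tilde g^i=\frac{\min(p^i,4\Lambda)+\eta}{Z_i},\qquad g^i=P_{T-\tau}\tilde g^i ,
\]
where $Z_i$ is a normalizing constant. Suppose that $X_s$ is tame. By Lem.~\ref{lem:lang}, $1\le Z_i\le1+\eta$. Hence $\eta/2\le\tilde g^i\le5\Lambda$, and
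\[
\int\frac{(p^i)^2}{\tilde g^i}\,d\pi\le(1+\eta)\Big(1+\frac{e^{-n/2}}\eta\Big)\le e^{2\eta}.
\]
Since $(P_rf)^2/P_rg\le P_r(f^2/g)$, the quantity $b$ of Lem.~\ref{lem:budget} is at most $2\eta n$.

For $r\in[s',t]$, we have $g_r^i=P_{r-s-\tau}\tilde g^i$. Put $f_r^i=|\nabla\log g_r^i|$. The second inequality in~\eqref{eq:rev}, applied over the last unit of time, and Prop.~\ref{prop:flux} give respectively
\begin{equation}\label{eq:f}
f_r^i\le M:=\big(4\Lambda\log(10\Lambda/\eta)\big)^{1/2}\lesssim1,\qquad
\pi(f_r^i)\le\frac2\eta\,\pi(|\nabla g^i_r|)\lesssim\frac1{\eta(r-s)} .
\end{equation}

\paragraph{Step 2: the flux seen by the particles.}
Fix $r\in[s',t]$. Define
\[
Y=\frac1M\sum_i\big(f_r^i(X_r^i)-2P_\tau f_r^i(X_{r-\tau}^i)\big)
\]
if $X_s$ is tame, and $Y=0$ otherwise. The functions $f^i_r$ are $\cF_{r-\tau}$-measurable, and $e^y\le1+2y$ on $[0,1]$. So $\bE_\bQ e^Y\le1$ when the interaction is removed on $[r-\tau,r]$. By Lem.~\ref{lem:girs}, Lem.~\ref{lem:tame}, Lem.~\ref{lem:lang} and~\eqref{eq:f}, w.o.p.,
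\begin{equation}\label{eq:Phi}
\Phi_r\lesssim\frac1{\eta(r-s)}+\cE(r-\tau,r)+\frac1{\sqrt n}.
\end{equation}
By Fubini's theorem and Markov's inequality, w.o.p. the set of times $r\in[s',t]$ at which~\eqref{eq:Phi} fails has Lebesgue measure at most $1/n$. At those times we use $\Phi_r\le M$. Moreover, $\int_{s'}^{s''}\cE(r-\tau,r)^2dr\le\tau\,\cE(s,s'')^2$. Therefore, w.o.p., for all $s''\in[s',t]$,
\[
\int_{s'}^{s''}\Phi_r^2\,dr\lesssim\frac1{\eta^2T}+\cE(s,s'')^2+\frac{n^{4/5}}n=2\eta+\cE(s,s'')^2 .
\]
With Lem.~\ref{lem:budget}, we conclude that for each $s''\in[s',t]$, w.o.p.,
\begin{equation}\label{eq:ric}
\cE(s,s'')\lesssim\eta+\cE(s,s')+\cE(s,s'')^2 .
\end{equation}

\paragraph{Step 3: a small dissipation stays small.}
For each $s\in\mathcal S$, fix a grid of $[s+T,t]$ that contains both endpoints, has mesh at most $1/n$ and has at most $n^2$ points. W.o.p., the following three facts hold together: \eqref{eq:ric} is true for every $s\in\mathcal S$ and every grid point $s''$; the process is tame on $[t_0,t]$; and $\cE(t_0,t)\lesssim1$.

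By the last fact and the pigeonhole principle, some $s\in\mathcal S$ satisfies $\cE(s,s+T)\lesssim\eta$. Let $y_0,y_1,\dots$ be the values of $\cE(s,\cdot)$ along its grid. There is a deterministic $D\lesssim1$ such that
\[
y_0\le D\eta,\qquad y_{j+1}\le y_j+D/n,\qquad y_j\le D(\eta+y_j^2).
\]
If $y_j\le2D\eta$, then $y_{j+1}\le3D\eta$, and hence $y_{j+1}\le D\eta(1+9D^2\eta)\le2D\eta$. By induction, $\cE(t-\tau,t)\le\cE(s,t)\le2D\eta$. This is the first claim.

\paragraph{Step 4: the bound at time $t$.}
Let $\delta=\sqrt\eta$. W.o.p., the Brownian motion $B=(B^i)_i$ in $\bR^{nd}$ satisfies $|B_t-B_r|^2\le Cnd\,\delta$ for all $r\in[t-\delta,t]$. At a tame configuration, the drift has norm $\lesssim\sqrt n$. By~\eqref{eq:lip} and the Cauchy--Schwarz inequality, w.o.p., for all such $r$,
\[
\|v_t-v_r\|^2\lesssim\frac1n|X_t-X_r|^2\lesssim\delta .
\]
Averaging over $r$, we get $\|v_t\|^2\lesssim\delta+\cE(t-\delta,t)/\delta\lesssim n^{-1/10}$.\qed

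\section{Proof of convergence results}\label{app:conv}

Th.~\ref{th:ksd} follows directly from Prop.~\ref{prop:burst}-ii).

\subsection{Proof of Prop.~\ref{prop:dec}}

Let $v'_t=v_t-\Xi(X_t^i)/n$ be the field created by the other particles. Define $\bQ$ by modifying the dynamics on $[r-\tau,r]$ as follows. Particle $i$ has drift $-\nabla F$, and each other particle has drift $v'-\nabla F$. Under $\bQ$, given $\cF_{r-\tau}$, particle $i$ is a Langevin diffusion independent of the others. The removed drift $w$ satisfies
\[
|w(x)|^2\le\Lambda\big(\|v_x\|^2+\|\Xi(x_i)\|^2/n\big).
\]
Let $\zeta$ be the first time $t\in[r-\tau,r]$ at which $\int_{r-\tau}^t|w(X_a)|^2da$ reaches $n^{-1/6}$, with $\zeta=\infty$ if there is none. By Prop.~\ref{prop:burst} and Lem.~\ref{lem:tame}, the integral up to $r$ is $\lesssim n^{-1/5}$ w.o.p. Hence $\zeta=\infty$ w.o.p. under $\bP$.

Let $D$ be the density of $\bP$ with respect to $\bQ$ on $\cF_{\zeta\wedge r}$. It is a stochastic exponential with bracket at most $n^{-1/6}/2$. So, for $q>1$, both $\bE_\bQ D^q$ and $\bE D^{-q}$ are at most $\exp(q(q-1)n^{-1/6}/4)$. Take $q=n^{1/6}$ in the first bound and $q=2$ in the second. By H\"older's inequality, every $\cF_r$-measurable $Y\in[0,1]$ satisfies
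\begin{align}
\bE Y&\le2(\bE_\bQ Y)^{1-n^{-1/6}}+\bP(\zeta\le r)\le C\big(\bE_\bQ Y+e^{-n^{1/6}}\big),\label{eq:PQ}\\
\bE_\bQ Y&\le2(\bE Y^2)^{1/2}+2\,\bP(\zeta\le r)^{1/2}.\label{eq:QP}
\end{align}
In~\eqref{eq:PQ} we used $y^{1-1/q}\le ey+e^{1-q}$ for $y\ge0$.

Let $Y_0=\min(\|v'_r\|+n^{-1/2},1)$. W.o.p., $\|v_r-v_r'\|\le n^{-1/2}$ and $\|v_r\|\le1$, so that
\begin{equation}\label{eq:Y0}
\|v_r\|\le Y_0\le\|v_r\|+2n^{-1/2}.
\end{equation}
Then~\eqref{eq:QP} gives $\bE_\bQ Y_0\lesssim\epsilon_r+n^{-1/2}$. The law of $X_{r-\tau}$ is the same under $\bP$ and $\bQ$. By conditional independence and Lem.~\ref{lem:lang},
\[
\bE_\bQ[Y_0f(X_r^i)]=\bE_\bQ[Y_0\,P_\tau f(X_{r-\tau}^i)]\le4\Lambda\,\pi(f)\,\bE_\bQ Y_0+e^{-n/2}+\bP(X_{r-\tau}\text{ is not tame}).
\]
Now apply~\eqref{eq:PQ} to $Y=Y_0f(X_r^i)$ and use~\eqref{eq:Y0}. The event on which~\eqref{eq:Y0} fails contributes at most $e^{-n^{1/6}}$, by the Cauchy--Schwarz inequality and Lem.~\ref{lem:tame}.\qed

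\subsection{Comparison with the Langevin flow up to the mixing time}

\begin{lemma}\label{lem:comp}
Let $n^{4/5}\le s\le t\le s+T_0$ and $\epsilon=\sup_{r\in[s,t]}\epsilon_r$. For every measurable $\varphi$ with $|\varphi|\le1$,
\[
\bE|\mu_t(\varphi)-\mu_s(P_{t-s}\varphi)|\lesssim\epsilon+n^{-1/2}.
\]
\end{lemma}
\begin{proof}
The laws of the particles and the Langevin kernels have densities. By approximation, we may therefore assume that $\varphi\in C_c^\infty(\bR^d)$. Put $\varphi_r=P_{t-r}\varphi$ and
\[
R=\int_s^t\bE\,\mu_r\big(|v_r(\cdot)|\,|\nabla\varphi_r|\big)\,dr .
\]
By~\eqref{eq:rev}, $|\nabla\varphi_r|\lesssim1+(t-r)^{-1/2}$. So the times $r\ge t-1$ contribute $\lesssim\epsilon$ to $R$. For $r<t-1$, we apply Prop.~\ref{prop:dec} to $f=\Lambda^{-C}|\nabla\varphi_r|$, and then Prop.~\ref{prop:flux}. Since $T_0\le e^{\Lambda^C}\log n$,
\[
R\lesssim\epsilon+(\epsilon+n^{-1/2})\int_1^{T_0}\frac{1+\log a}a\,da+T_0e^{-n^{1/6}}\lesssim\epsilon+n^{-1/2}.
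\]
This bounds the expected absolute value of the integral in~\eqref{eq:duhamel}.

The martingale term in~\eqref{eq:duhamel} has second moment $\frac2n\int_s^t\bE\mu_r(|\nabla\varphi_r|^2)\,dr$. It\^o's formula for $\mu_r(\varphi_r^2)$ gives
\[
2\int_s^t\bE\mu_r(|\nabla\varphi_r|^2)\,dr=\bE\mu_t(\varphi^2)-\bE\mu_s(\varphi_s^2)-2\int_s^t\bE\mu_r(\varphi_r\,v_r\cdot\nabla\varphi_r)\,dr\le1+2R .
\]
As $\epsilon\lesssim1$ by Lem.~\ref{lem:tame}, this second moment is $\lesssim1/n$.
\end{proof}

By Lem.~\ref{lem:tame} and Lem.~\ref{lem:lang}-ii), we also have, for every $s\ge0$ and $a\ge T_0$,
\begin{equation}\label{eq:mixed}
\bE|\mu_s(P_a\varphi)-\pi(\varphi)|\le2/n .
\end{equation}

\subsection{Proof of Th.~\ref{th:main}}

If $n<\Lambda^{C_1}$, the bound is trivial for $C$ large. Otherwise, start the process from $\Pi^n$. By stationarity, Prop.~\ref{prop:burst}-i) and the moment bound of Lem.~\ref{lem:tame},
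\[
n\,\epsilon_r^2=\bE\,\cE(0,n)\lesssim1 .
\]
The result follows from Lem.~\ref{lem:comp} with $t-s=T_0$, and from~\eqref{eq:mixed}.\qed

\subsection{Proof of Th.~\ref{th:shadow}}

By Prop.~\ref{prop:burst}-ii) and Lem.~\ref{lem:tame}, $\epsilon_r\lesssim n^{-1/20}$ for all $r\ge n^{4/5}$. If $t-s\le T_0$, we conclude by Lem.~\ref{lem:comp}. If $t-s>T_0$, Lem.~\ref{lem:comp} on $[t-T_0,t]$ and~\eqref{eq:mixed} give $\bE|\mu_t(\varphi)-\pi(\varphi)|\lesssim n^{-1/20}$. We conclude by using~\eqref{eq:mixed} again, with $a=t-s$.\qed

\section{Proof of Th.~\ref{th:collapse}}

We return to the original time scale, with $n\ge1$ arbitrary. The constants now depend only on $\lambda$, and expectations are taken under $\Pi^n$. We assume $\kappa\le1$, so that $1\le\sigma^2\le2$ and $|z|^2\le d$. Note that $\beta\le1+1/\lambda$. Isolating the action of a particle on itself, we write its drift as
\[
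-\lambda\beta\nabla F(x_i)+b_i(x),\qquad b_i(x)=\frac1n\sum_{j\ne i}e^{-|x_i-x_j|^2/2}\big(x_i-x_j-\nabla F(x_j)\big).
\]

\paragraph{Step 1: moments.}
By~\eqref{eq:mix}, $\nabla^2F\le I$ and $|\nabla F(y)|\ge|y|/2-\sqrt d$, and the minimizers of $F$ lie on the segment $[0,z]$. Hence $F(y)\le|y|^2+d$ and $F/8-2d\le|\nabla F|^2\le2F$. With~\eqref{eq:uV}, the computation in~\eqref{eq:lyap} becomes $\cG e^{V/2}\le-e^{V/2}+e^{Cnd}$, where $\cG$ is the generator of~\eqref{eq:sde}. Thus $\bE e^{V/2}\le e^{Cnd}$. Let $S=\mu_x(|\nabla F|^2)\le2V/n$. By Jensen's inequality, $\bE e^{S/4}\le e^{Cd}$. Consequently $\bE S^2\le Cd^2$, and $\bP(S>C_2d)\le e^{-d}$ for some constant $C_2$.

\paragraph{Step 2: the particles rarely meet.}
If $n=1$, then $b_1=0$. Let $n\ge2$, $Z=x_1-x_2$ and $\psi=e^{-|Z|^2}$. Then
\[
\cG\psi=\psi\Big[2\lambda(4|Z|^2-2d)+2\lambda Z\cdot(\nabla F(x_1)-\nabla F(x_2))-2Z\cdot(v_x(x_1)-v_x(x_2))\Big].
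\]
We have $\bE\,\cG\psi=0$, $\nabla^2F\le I$ and $\sup_y|v_x(y)|\le1+\sqrt S$. Therefore
\[
4\lambda d\,\bE\psi\le\bE[\psi H],\qquad H=10\lambda|Z|^2+4|Z|(1+\sqrt S).
\]
For a small constant $a>0$, we have $H\le2\lambda d$ on the event $\{S\le C_2d,\ |Z|^2\le ad\}$. Outside this event, we use $\psi H\le C(1+\sqrt S)\psi^{1/2}$. This gives $2\lambda d\,\bE\psi\le C\sqrt d\,(e^{-ad/2}+e^{-d/2})$. By exchangeability and $|\nabla F(x_j)|^2\le nS$,
\begin{equation}\label{eq:b}
\sum_i\bE|b_i|^2\le2n\,\bE[\psi(|Z|^2+nS)]\le Cn^2d\,(\bE\psi)^{1/2}\le Cn^2e^{-c_0d},
\end{equation}
where $c_0>0$ does not depend on $\kappa$.

\paragraph{Step 3: the Poincar\'e constant of $\pi_\beta$.}
For $y,y'\ge0$, we have $y^\beta+y'^\beta\le(y+y')^\beta\le2^{\beta-1}(y^\beta+y'^\beta)$. So the density of $\pi_\beta$ is within a factor $2^{\beta-1}$ of that of $\tilde\pi=w_1\nu_1+w_2\nu_2$, where
\[
\nu_1=\cN(0,I/\beta),\qquad\nu_2=\cN(z,\sigma^2I/\beta),\qquad\frac{w_2}{w_1}=\Big(\frac{1-w}w\Big)^{\beta}\sigma^{-d/(n\lambda)}.
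\]
The overlap of the two components satisfies
\[
\omega=\int\min(\nu_1,\nu_2)\ge\frac12\Big(\int\sqrt{\nu_1\nu_2}\Big)^2=\frac12\Big(\frac{2\sigma}{1+\sigma^2}\Big)^de^{-\beta|z|^2/(2+2\sigma^2)}\ge\frac12e^{-C\kappa d}.
\]
For every $f$, we have $\omega\,(\nu_1(f)-\nu_2(f))^2\le2\Var_{\nu_1}f+2\Var_{\nu_2}f$. Hence
\[
\Var_{\tilde\pi}f\le(1+2/\omega)\sum_lw_l\Var_{\nu_l}f\le2(1+2/\omega)\,\tilde\pi(|\nabla f|^2).
\]
By comparison of densities and tensorization, $\pi_\beta^{\otimes n}$ has a Poincar\'e constant $C_P\le Ce^{C\kappa d}$.

\paragraph{Step 4: proof of i).}
We use~\cite[Th.~3.1.2]{BKRS}. If a probability measure $\nu$ is stationary for $\Delta+h\cdot\nabla$ and $h\in L^2(\nu)$, then $\nu$ has a Sobolev density, whose logarithmic gradient is the orthogonal projection of $h$ on the closure of $\{\nabla f:f\in C_c^\infty\}$ in $L^2(\nu)$. Take $\nu=\Pi^n$ and $h=-\beta\nabla V+(b_i)_i/\lambda$. A cutoff argument and Step~1 show that $\nabla V$ belongs to this closure. Hence $g=d\Pi^n/d\pi_\beta^{\otimes n}$ satisfies $\bE|\nabla\log g|^2\le\lambda^{-2}\sum_i\bE|b_i|^2$. Therefore, by~\eqref{eq:b},
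\[
\TV(\Pi^n,\pi_\beta^{\otimes n})^2\le\Var_{\pi_\beta^{\otimes n}}(\sqrt g)\le\frac{C_P}4\,\bE|\nabla\log g|^2\le Cn^2e^{(C\kappa-c_0)d}.
\]
This proves i), for $\kappa_0$ small enough.

\paragraph{Step 5: proof of ii).}
By passing to subsequences, we may treat separately the cases $n>e^{cd/2}$ and $n\le e^{cd/2}$.

In the first case $\theta=0$. By Prop.~\ref{prop:mix}, Th.~\ref{th:main} applies with $\Lambda$ polynomial in $d$, and gives $\mu^n_\infty(A)\to1-w$ in probability.

In the second case, item i) allows us to replace the particles by independent samples from $\pi_\beta$. We have $\nu_1(A)\to0$ and $\nu_2(A)\to1$. If $\theta<\infty$, then $n\to\infty$ and $\beta\to1$. Hence $\pi_\beta(A)=w_2+o(1)\to(1-w)/(1-w+w\sigma^\theta)$, and we conclude by Chebyshev's inequality. If $\theta=\infty$, then $w_2\to0$. Hence $\pi_\beta(A)\le2^{1/\lambda}\tilde\pi(A)\to0$, and we conclude by Markov's inequality.\qed

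\end{document}
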